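\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{A Short Analysis and a Correction of the\\ Nested Softplus Penalty Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex problems with linear inequality constraints, the main theorem of Li, Grigas and Atamt\"urk states that a nested softplus penalty method reaches an $O(\epsilon)$ duality gap, and a point within distance $\epsilon$ of the optimum, in $\tilde O(1/\sqrt\epsilon)$ expected incremental steps. We give a short proof of the duality gap guarantee at full strength. The distance guarantee is false as stated: on a fixed problem with two variables and one constraint, the method needs $\Omega(\epsilon^{-3/4})$ steps. We prove two replacements. Under the original assumptions, $\tilde O(1/\epsilon)$ steps suffice, and this exponent is best possible for the method. For smooth objectives, also with separable regularizers, the rate $\tilde O(1/\sqrt\epsilon)$ holds with an additional Hoffman constant. The proofs use only first-order optimality conditions and one projection onto a cone.
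\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{x\in\R^n}\quad &F(x)=\frac1\ell\sum_{i=1}^{\ell}f_i(x)+\psi(x)\\
\mathrm{s.t.}\quad &a_i^Tx\le b_i,\quad i=1,\ldots,m,
\end{aligned}
\end{equation}
in which $F$ is $\mu$-strongly convex, each $f_i$ is convex and $L$-smooth, and the convex term $\psi$ is accessed through its proximal operator. Let $x^*$ be the solution. An \emph{incremental step} is one evaluation of a component function, a constraint, one of their gradients, or the proximal operator.

Li, Grigas and Atamt\"urk \cite{LGA} replace the constraints by softplus penalties with weight $\xi$ and smoothness parameter $\delta$. They decrease $\delta$ geometrically and solve each subproblem by proximal SVRG \cite{XZ} with catalyst acceleration \cite{LMH15,LMH18}. Write $G$ for the dual function, $\lambda^*$ for a dual solution, and $F_{\xi,0}$ for the exact penalty function. Their main theorem \cite[Theorem 4.2]{LGA} asserts that, for $0<\epsilon\le e^{-2}m\xi/\mu$, the method produces a pair $(\tilde x_T,\tilde\lambda_T)$ with
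\begin{gather}
G(\lambda^*)-G(\tilde\lambda_T)\le F_{\xi,0}(\tilde x_T)-G(\tilde\lambda_T)\le\xi\epsilon,\label{eq:gapgoal}\\
\|\tilde x_T-x^*\|\le\epsilon,\label{eq:distgoal}
\end{gather}
after an expected number of incremental steps bounded by
\begin{equation}\label{eq:claimed}
\tilde O\left(\ell+\sqrt{\frac{(\ell+m)L}{\mu}}+m\sqrt{\frac{(\ell+m)\xi}{\mu\epsilon}}\right).
\end{equation}
Norms without a subscript are Euclidean. As in \cite{LGA}, $\tilde O$ suppresses constants and powers of logarithms of $1/\epsilon$ and of the problem parameters, including the initial optimality gap. All references to \cite{LGA} are to the version of February 2022.

Our aim is a simpler proof of this theorem. We achieve it in full for \eqref{eq:gapgoal}. We do not prove \eqref{eq:distgoal} within the bound \eqref{eq:claimed}, because that statement is false. We disprove it and give short proofs of corrected versions.

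The argument in \cite{LGA} approximates $F$ by $C^\infty$ functions, differentiates the path of penalized minimizers, and estimates the derivative with Woodbury's identity. The duality gap is then controlled through an entropy-regularized dual. A later paper of the same authors \cite{LGA23} applies the path argument to nonlinear constraints. We use none of these tools, and we know of no earlier correction or alternative proof.

Our ingredients are classical. Reading a dual solution off the stationarity condition is the usual way of bounding the duality gap along a central path \cite[Section 11.2.2]{BV}; the formula for the multiplier is that of \cite{LGA} and comes from Nesterov's smoothing \cite{Nes}. Cones defined by the sign pattern of a difference of two solutions appear in the proximity theorems of Cook et al.\ \cite{CGST}, and we combine such a cone with Hoffman's error bound \cite{Hof}. Tatarenko and Nedi\'c \cite{TN} use Hoffman's bound to choose the weight of a Huber penalty, whereas here it enters only the analysis. Suboti\'c et al.\ \cite{SHD} obtain sensitivity bounds for right-hand side perturbations with a constant of the same form as our $K$ below.

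\paragraph{Contributions.}
First, we prove \eqref{eq:gapgoal} within the bound \eqref{eq:claimed}, with the original assumptions, algorithm and tolerances. The proof does not need to locate the penalized minimizers. Second, we prove \eqref{eq:distgoal} with $\tilde O(1/\epsilon)$ steps in general. For a class that includes all problems with $\psi=0$, we prove it with $\tilde O(1/\sqrt\epsilon)$ steps and a condition number $K$, recovering \eqref{eq:claimed} when $K=O(m)$. Third, we show that under the original assumptions alone no bound $O(\epsilon^{-c})$ with $c<1$ holds for the method, even if the constant may depend on the instance. Apart from textbook convex analysis, we cite only Hoffman's bound and the running time of the subproblem solver.

\paragraph{Organization.}
Section~\ref{sec:penalty} proves two estimates for approximately stationary points. Section~\ref{sec:alg} recalls the method and counts its steps, and Section~\ref{sec:main} deduces the corrected theorem. Section~\ref{sec:counter} contains the counterexample, and Section~\ref{sec:concl} concludes. Standard facts about proximal steps and the solver are collected in the appendix.

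\section{Penalty Reformulation and Two Basic Estimates}\label{sec:penalty}
In this section, we bound the duality gap and the distance to $x^*$ at any point where the penalized objective has a small subgradient. Let $A$ be the matrix with rows $a_i^T$ and let $s_{\max}$ be its largest singular value. Define
\[
p_\delta(r)=\delta\log(1+e^{r/\delta}),\qquad p_0(r)=\max\{r,0\},\qquad
F_{\xi,\delta}(x)=F(x)+\xi\sum_{i=1}^m p_\delta(a_i^Tx-b_i).
\]
With $\sigma(s)=1/(1+e^{-s})$, we have $p_\delta'(r)=\sigma(r/\delta)$, $0\le p_\delta''\le1/(4\delta)$, and $p_0\le p_\delta\le p_0+\delta$. The Lagrangian and the dual function are
\[
\Lag(x,\lambda)=F(x)+\lambda^T(Ax-b),\qquad G(\lambda)=\min_x\Lag(x,\lambda).
\]
The following hypotheses are those of \cite{LGA} and are in force throughout. The last one is their condition $\xi\ge\bar\xi$.

\begin{assumption}\label{as:base}
The function $F$ is $\mu$-strongly convex with $\mu>0$, each $f_i$ is convex and $L$-smooth, $\psi$ is proper, closed and convex, and $\|a_i\|=1$ for all $i$. Problem \eqref{eq:P} has a solution $x^*$ with a KKT multiplier $\lambda^*\in[0,\xi]^m$.
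\end{assumption}

For $\delta>0$, let $\lambda_\delta(x)$ be the vector with entries $\xi\sigma((a_i^Tx-b_i)/\delta)$. Both estimates rest on the identity
\begin{equation}\label{eq:key}
\partial F_{\xi,\delta}(x)=\partial F(x)+A^T\lambda_\delta(x).
\end{equation}

\begin{proposition}\label{prop:gap}
Let $\delta>0$, $v\in\partial F_{\xi,\delta}(x)$ and $\lambda=\lambda_\delta(x)$. Then
\[
G(\lambda^*)-G(\lambda)+\frac\mu2\|x-x^*\|^2\ \le\ F_{\xi,0}(x)-G(\lambda)\ \le\ \frac{\|v\|^2}{2\mu}+m\xi\delta .
\]
\end{proposition}
\begin{proof}
The point $x^*$ minimizes the $\mu$-strongly convex function $\Lag(\cdot,\lambda^*)$, and $\lambda^*\in[0,\xi]^m$. Hence $G(\lambda^*)+\frac\mu2\|x-x^*\|^2\le\Lag(x,\lambda^*)\le F_{\xi,0}(x)$, which is the first inequality.

By \eqref{eq:key}, $v$ is a subgradient of $\Lag(\cdot,\lambda)$ at $x$, so strong convexity gives $\Lag(x,\lambda)-G(\lambda)\le\|v\|^2/(2\mu)$. With $r=Ax-b$, we also have
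\[
F_{\xi,0}(x)-\Lag(x,\lambda)=\xi\sum_{i=1}^m\big(p_0(r_i)-r_i\sigma(r_i/\delta)\big)
=\xi\sum_{i=1}^m\frac{|r_i|}{1+e^{|r_i|/\delta}}\le m\xi\delta .
\]
Adding these two bounds gives the second inequality.
\end{proof}

For $v=0$, this yields a distance of order $\sqrt\delta$, as in the first claim of \cite[Theorem 2.4]{LGA}. Section~\ref{sec:counter} shows that a better exponent requires a further hypothesis. We use the following one only where we say so.

\begin{assumption}\label{as:struct}
We can write $F(x)=f(x)+\sum_{j=1}^J\rho_j(c_j^Tx)$ with $J\ge0$, where $f$ is $\mu$-strongly convex and $M$-smooth, $\|c_j\|=1$, and each $\rho_j$ is a finite convex function on $\R$ or the indicator function of a closed interval.
\end{assumption}

This holds with $M=L$ when $\psi=0$. It also allows $\ell_1$, one-dimensional total variation and hinge terms, as well as indicator functions of polyhedra. By Hoffman's bound \cite{Hof}, applied to finitely many systems, there is a constant $H$, depending only on the vectors $a_i$ and $c_j$, such that for every subset $S$ of $\{\pm a_i\}\cup\{\pm c_j\}$, every $d\in\R^n$ and every $\tau\ge0$,
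\begin{equation}\label{eq:hoffman}
c^Td\ge-\tau\ \ \forall c\in S\quad\Longrightarrow\quad
\dist\big(d,\{h:c^Th\ge0\ \ \forall c\in S\}\big)\le H\tau .
\end{equation}
For example, if $J=0$ and $A$ has full row rank with least singular value $s_{\min}$, one can take $H=\sqrt m/s_{\min}$. Set
\[
K=H\sqrt{M/\mu},\qquad \Lambda(\delta)=\log\frac{\xi s_{\max}}{\mu\delta}.
\]

\begin{proposition}\label{prop:dist}
Suppose Assumption~\ref{as:struct} holds. If $0<\delta\le\xi/\mu$ and $v\in\partial F_{\xi,\delta}(x)$, then
\[
\|x-x^*\|\le\frac{\|v\|}\mu+\sqrt m\,\delta+K\delta\Lambda(\delta).
\]
\end{proposition}
\begin{proof}
Write $\Lambda=\Lambda(\delta)\ge0$, $r=Ax-b$, $\lambda=\lambda_\delta(x)$, and
\[
d=x-x^*,\qquad w=\lambda-\lambda^*,\qquad g=\nabla f(x)-\nabla f(x^*).
\]
Subtracting the KKT condition at $x^*$ from \eqref{eq:key} gives
\begin{equation}\label{eq:diff}
v=g+\sum_i w_ia_i+\sum_j\omega_jc_j,
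\end{equation}
where $\omega_j\in\partial\rho_j(c_j^Tx)-\partial\rho_j(c_j^Tx^*)$. By monotonicity, $\omega_jc_j^Td\ge0$.

Let $I=\{i:|w_i|>\xi e^{-\Lambda}\}$. The other indices contribute little to \eqref{eq:diff}:
\[
\Big\|\sum_{i\notin I}w_ia_i\Big\|\le s_{\max}\sqrt m\,\xi e^{-\Lambda}=\sqrt m\,\mu\delta .
\]
For $i\in I$, the sign of $a_i^Td$ nearly agrees with that of $w_i$.
\begin{itemize}
\item If $w_i>0$, then $\xi e^{r_i/\delta}\ge\lambda_i\ge w_i>\xi e^{-\Lambda}$. As $x^*$ is feasible, $a_i^Td\ge r_i>-\delta\Lambda$.
\item If $w_i<0$, then $\xi e^{-r_i/\delta}\ge\xi-\lambda_i\ge-w_i>\xi e^{-\Lambda}$. As $\lambda_i^*>0$, constraint $i$ is active at $x^*$, so $a_i^Td=r_i<\delta\Lambda$.
\end{itemize}
Let $h$ be the projection of $d$ onto the cone
\[
\{z:\ w_ia_i^Tz\ge0\ \ \forall i\in I,\quad \omega_jc_j^Tz\ge0\ \ \forall j\}.
\]
Then $\|h\|\le\|d\|$, and $\|d-h\|\le H\delta\Lambda$ by \eqref{eq:hoffman}. Taking the inner product of \eqref{eq:diff} with $h$ and dropping the nonnegative terms, we obtain
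\[
g^Td=g^Th+g^T(d-h)\le(\|v\|+\sqrt m\,\mu\delta)\|d\|+H\delta\Lambda\|g\|.
\]
Write $g^Td=\mu D^2$ with $D\ge0$. Strong convexity gives $\|d\|\le D$, and co-coercivity gives $\|g\|\le\sqrt{M\mu}\,D$. Hence $\|d\|\le D\le\|v\|/\mu+\sqrt m\,\delta+K\delta\Lambda$.
\end{proof}

\begin{remark}\label{rem:wedge}
The factor $K$ cannot be replaced by a polynomial in $m$, even for $F=\frac12\|\cdot\|^2$ and well-conditioned $A$. Let $\xi=\mu=1$ and $0<\delta\le\frac12$. For $x=(u,y)$, impose
\[
\pm\sqrt{1-\delta}\,u+\sqrt\delta\,y\le0,\qquad y\le1 .
\]
Then $x^*=0$, and both singular values of $A$ lie in $[1,\sqrt2]$. By symmetry, $F_{1,\delta}$ is minimized at the point $(0,y)$ with
\[
y+2\sqrt\delta\,\sigma(y/\sqrt\delta)+\sigma((y-1)/\delta)=0 .
\]
The left side increases with $y$ and is positive at $-\sqrt\delta/2$, so $y<-\sqrt\delta/2$. Thus $\|x-x^*\|$ and $\|A(x-x^*)\|$ both exceed $\sqrt\delta/2$. For small $\delta$, this contradicts the bounds of order $\delta\log(1/\delta)$ in \cite[Theorem 2.4, Claims 2 and 3]{LGA} and \cite[Proposition 2.6]{LGA}, and the second inequality of \cite[Theorem 1]{LGA23}.
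\end{remark}

\section{The Nested Method and Its Complexity}\label{sec:alg}
In this section, we count the steps needed to bring $\delta$ below a given level. We first recall the method with the parameters of \cite[Proposition 3.3 and Theorem 4.2]{LGA}. Let $\tilde F_{\xi,\delta}$ be the smooth part of $F_{\xi,\delta}=\tilde F_{\xi,\delta}+\psi$, and let $\prox_{\alpha\psi}(x)=\arg\min_z\{\psi(z)+\|z-x\|^2/(2\alpha)\}$.

\begin{algo}[Nested penalty method \cite{LGA}]\label{alg}
Fix a constant $\eta>1$ and a point $\tilde x_{-1}\in\operatorname{dom}\psi$. At stage $t=0,1,\ldots$, set
\[
\delta_t=\frac{\xi}{\mu e^2\eta^t},\quad \Lambda_t=\Lambda(\delta_t),\quad
\epsilon_t=\min\Big\{\tfrac12m\mu\delta_t^2\Lambda_t^2,\ m\xi\delta_t\Lambda_t\Big\},\quad
\alpha_t=\Big(L+\frac{\xi s_{\max}^2}{4\delta_t}\Big)^{-1}.
\]
\begin{enumerate}
\item Starting at $\tilde x_{t-1}$, run catalyst SVRG (Appendix~\ref{app:cat}) on $F_{\xi,\delta_t}$. Stop at the first outer iterate $\hat x$ for which $\hat x^+=\prox_{\alpha_t\psi}(\hat x-\alpha_t\nabla\tilde F_{\xi,\delta_t}(\hat x))$ satisfies $\|\hat x-\hat x^+\|/\alpha_t\le\sqrt{2\mu\epsilon_t}$.
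\item Output $\tilde x_t=\hat x^+$ and $\tilde\lambda_t=\lambda_{\delta_t}(\tilde x_t)$.
\end{enumerate}
\end{algo}

The stopping test is handled by a standard lemma, proved in Appendix~\ref{app:prox}.

\begin{lemma}\label{lem:prox}
Let $\Phi=\phi+\psi$ with $\phi$ convex and $(1/\alpha)$-smooth. Put $x^+=\prox_{\alpha\psi}(x-\alpha\nabla\phi(x))$ and $g=(x-x^+)/\alpha$. Then some $v\in\partial\Phi(x^+)$ has $\|v\|\le\|g\|$, and $\frac\alpha2\|g\|^2\le\Phi(x)-\Phi(x^+)$.
\end{lemma}

Thus every stage ends with a subgradient
\begin{equation}\label{eq:vt}
v_t\in\partial F_{\xi,\delta_t}(\tilde x_t),\qquad \|v_t\|\le\sqrt{2\mu\epsilon_t}\le\sqrt m\,\mu\delta_t\Lambda_t .
\end{equation}
Since $s_{\max}\ge1$, we have $\Lambda_t\ge2$, and Proposition~\ref{prop:gap} gives
\begin{equation}\label{eq:stagegap}
G(\lambda^*)-G(\tilde\lambda_t)+\frac\mu2\|\tilde x_t-x^*\|^2\le F_{\xi,0}(\tilde x_t)-G(\tilde\lambda_t)\le2m\xi\delta_t\Lambda_t .
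\end{equation}
Put $N=\ell+m$ and
\[
B(R)=\ell+\sqrt{\frac{NL}\mu}+\sqrt{\frac{NmR\,\xi}{\mu\epsilon}},
\]
so that the bound \eqref{eq:claimed} is $\tilde O(B(m))$.

\begin{proposition}\label{prop:cost}
Let $0<\epsilon\le e^{-2}m\xi/\mu$ and $R\ge m$, and let $T$ be the first index with $R\delta_T\Lambda_T\le\epsilon$. Stages $0,\ldots,T$ take $\tilde O(B(R))$ incremental steps in expectation.
\end{proposition}
\begin{proof}
We have $T\ge1$ because $R\delta_0\Lambda_0>\epsilon$, and $T=\tilde O(1)$ because $\delta_t\Lambda_t=\delta_0\eta^{-t}(\Lambda_0+t\log\eta)$. By minimality, $1/\delta_T<\eta R\Lambda_{T-1}/\epsilon=\tilde O(R/\epsilon)$.

By Lemma~\ref{lem:prox}, stage $t$ stops at the latest when the optimality gap for $F_{\xi,\delta_t}$ is at most $\alpha_t\mu\epsilon_t$. For $t\ge1$, the stage starts with a gap of at most $3m\xi\delta_{t-1}\Lambda_{t-1}$, by \eqref{eq:stagegap} and the inequalities $G(\tilde\lambda_{t-1})\le F_{\xi,0}\le F_{\xi,\delta_t}\le F_{\xi,0}+m\xi\delta_t$. The logarithm of the required reduction is therefore $\tilde O(1)$ in every stage.

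The function $\tilde F_{\xi,\delta_t}$ is the average of the $N$ functions $(N/\ell)f_i$ and $N\xi p_{\delta_t}(a_i^Tx-b_i)$, whose smoothness constants have mean $L+m\xi/(4\delta_t)$. The stopping test adds one full gradient and one proximal step per outer iteration, which changes the cost by a constant factor. By Lemma~\ref{lem:cat}, the expected total is
\[
\tilde O\Big(N+\sqrt{N(L+m\xi/\delta_T)/\mu}\Big)=\tilde O\big(m+B(R)\big).
\]
Finally, $m\le B(R)$, since $NR\ge m^2$ and $m\xi\ge\mu\epsilon$.
\end{proof}

\section{Convergence of the Duality Gap and of the Iterates}\label{sec:main}
We can now prove the corrected theorem. Its first part is the duality gap statement of \cite[Theorem 4.2]{LGA}, unchanged.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le e^{-2}m\xi/\mu$ and run Algorithm~\ref{alg}.
\begin{enumerate}
\item The guarantee \eqref{eq:gapgoal} is reached within the expected number of incremental steps \eqref{eq:claimed}.
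\item Both \eqref{eq:gapgoal} and \eqref{eq:distgoal} are reached within an expected number of incremental steps
\[
\tilde O\left(B(m)+\frac{m\sqrt{\ell+m}\;\xi}{\mu\epsilon}\right).
\]
\item Under Assumption~\ref{as:struct}, both are reached within an expected number of incremental steps
\[
\tilde O\left(\ell+\sqrt{\frac{(\ell+m)L}\mu}+\sqrt{\frac{m(m+K)(\ell+m)\xi}{\mu\epsilon}}\right),
\]
which is \eqref{eq:claimed} when $K=O(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:cost} with $R=2m$, $R=2m+4m\xi/(\mu\epsilon)$ and $R=2m+K$, respectively. In each case $2m\delta_T\Lambda_T\le\epsilon$, so \eqref{eq:stagegap} gives \eqref{eq:gapgoal}. In the second case, \eqref{eq:stagegap} and $G(\tilde\lambda_T)\le G(\lambda^*)$ give $\|\tilde x_T-x^*\|^2\le4m\xi\delta_T\Lambda_T/\mu\le\epsilon^2$. In the third case, Proposition~\ref{prop:dist} and \eqref{eq:vt} give $\|\tilde x_T-x^*\|\le(2\sqrt m+K)\delta_T\Lambda_T\le\epsilon$.
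\end{proof}

\section{A Counterexample to the Distance Guarantee}\label{sec:counter}
In this section, we show that \cite[Theorem 4.2]{LGA} fails and that the exponent in Theorem~\ref{thm:main}(2) is sharp. Fix $\nu\in(1,2]$, put $\gamma=\nu/(\nu+1)$, write $x=(u,y)\in\R^2$, and consider
\begin{equation}\label{eq:example}
\min\quad \psi(x)=\frac12\|x\|^2+\frac1{10}\big(\|x\|_\nu-y\big)\qquad\mathrm{s.t.}\quad u\le0 .
\end{equation}
Here $\ell=m=1$, $f_1=0$ and $\mu=L=\xi=s_{\max}=1$. As $\psi\ge0=\psi(0)$, Assumption~\ref{as:base} holds with $x^*=0$ and $\lambda^*=0$. For $\nu=2$, the proximal operator of $\psi$ is a shifted and scaled block soft-thresholding.

We first locate the points that can end a stage. This step does not depend on the subproblem solver.

\begin{lemma}\label{lem:far}
For problem \eqref{eq:example}, there are $a,\delta_*>0$, depending only on $\nu$, with the following property. Let $0<\delta\le e^{-2}$, and suppose that some $v\in\partial F_{1,\delta}(u,y)$ has $\|v\|\le\delta\log(1/\delta)$. Then $u<-\delta/4$. If also $\delta\le\delta_*$, then $y>a\delta^\gamma$.
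\end{lemma}
\begin{proof}
We have $\|v\|\le2e^{-2}<0.28$. Subgradients of $\|\cdot\|_\nu$ have entries in $[-1,1]$, so $u\ge-\delta/4$ would give
\[
v_1\ge-\tfrac14e^{-2}-\tfrac1{10}+\sigma(-\tfrac14)>0.3 .
\]
Hence $u<-\delta/4$, and the norm is differentiable at $x$. Its partial derivative in $y$ is at most $0$ if $y\le0$, and equals $(1+|u/y|^\nu)^{-(\nu-1)/\nu}$ if $y>0$.

Suppose $y\le a\delta^\gamma$. If $y>0$, then $|u/y|^\nu\ge(4a)^{-\nu}\delta^\gamma$, because $(1-\gamma)\nu=\gamma$. For either sign of $y$, it follows that
\[
v_2\le a\delta^\gamma-\frac1{10}\Big[1-\big(1+(4a)^{-\nu}\delta^\gamma\big)^{-(\nu-1)/\nu}\Big]
=\Big(a-\frac{\nu-1}{10\nu}(4a)^{-\nu}+o(1)\Big)\delta^\gamma
\]
as $\delta\to0$. Fix $a$ so small that the leading coefficient is negative. Since $\gamma<1$, we get $v_2<-\delta\log(1/\delta)$ for all small $\delta$, a contradiction.
\end{proof}

For $\nu=2$ and $v=0$, the penalized minimizer is thus at distance $\Omega(\delta^{2/3})$ from $x^*$. By \eqref{eq:vt}, the lemma also applies to every $\tilde x_t$, so \eqref{eq:distgoal} forces $\delta_T=O(\epsilon^{1/\gamma})$. It remains to show that the solver really is slow at these values of $\delta$.

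\begin{theorem}\label{thm:lower}
Apply Algorithm~\ref{alg}, with catalyst SVRG as described in Appendix~\ref{app:cat}, to problem \eqref{eq:example}. There is $c>0$ such that, for all sufficiently small $\epsilon$, every starting point and every outcome of the sampling, at least $c\,\epsilon^{-(\nu+1)/(2\nu)}$ incremental steps are needed to satisfy \eqref{eq:distgoal}.
\end{theorem}

The exponent is $3/4$ for $\nu=2$ and tends to $1$ as $\nu\downarrow1$, whereas \eqref{eq:claimed} is $\tilde O(\epsilon^{-1/2})$ on this problem.

\begin{proof}
We show that the second coordinate can decrease only slowly.

\emph{One outer iteration.} Within a stage, let $Y_k$ and $Z_k$ be the second coordinates of the outer iterate $x_k$ and the center $z_k$, and put $\theta=\kappa/(\kappa+1)$. All component gradients have second coordinate $0$, and every subgradient of $\psi$ at $(u,y)$ has second coordinate at most $y$. An inner step \eqref{eq:inner} therefore satisfies
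\[
(1+s)y^+\ge(1-s\kappa)\,y+s(\kappa+1)\,\theta Z_{k-1}.
\]
The weights $1-s\kappa$ and $s(\kappa+1)$ are nonnegative and sum to $1+s$, so $y^+\ge\min\{y,\theta Z_{k-1}\}$. Averaging preserves lower bounds. Hence $Y_k\ge\min\{W_k,\theta Z_{k-1}\}$, where $W_k$ is the second coordinate of the warm start. It follows that
\begin{equation}\label{eq:outer}
Y_k\ge\theta\min\{Y_{k-1},Z_{k-1}\}\qquad\text{if }Y_0,\,Y_{k-1},\,Z_{k-1}\ge0 .
\end{equation}
This is immediate for the first two warm starts in \eqref{eq:warm}. For the third, $W_k-\theta Z_{k-1}=Y_{k-1}-\theta Z_{k-2}$, so induction from $Y_0\ge\theta Z_{-1}$ gives $Y_k\ge\theta Z_{k-1}$. In the same way, the proximal step that closes stage $t$ satisfies $(1+\alpha_t)y^+\ge y$.

\emph{The early stages.} Let $\epsilon$ be small, and let $t_0$ be the last stage with $a\delta_{t_0}^\gamma\ge2\epsilon$. We may assume $\delta_{t_0}\le\delta_*$ and $\epsilon<\delta_*/4$. By Lemma~\ref{lem:far}, no stage $t\le t_0$ satisfies \eqref{eq:distgoal}: its output has $|u|>\delta_*/4$ if $\delta_t>\delta_*$, and $y>2\epsilon$ otherwise.

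\emph{The late stages.} For $t>t_0$ we have $\delta_t<(2\epsilon/a)^{1/\gamma}$. Both $1-\theta=1/(\kappa+1)$ and $\alpha_t$ are $O(\delta_t)$, so both are at most $q=C\epsilon^{1/\gamma}<1$ for a constant $C$. Let $y_{-1}=y_0>2\epsilon$ be the second coordinate of $\tilde x_{t_0}$. Let $y_1,y_2,\ldots$ be those of all later outer iterates $x_k$, $k\ge1$, and stage outputs, in the order of computation. Each costs at least one incremental step. Since $\beta_k\in[0,1]$, inequality \eqref{eq:outer} and the bound for the closing step give
\[
y_{j+1}\ge(1-q)\min\{y_j,\ 2y_j-y_{j-1}\},
\]
as long as $y_0,\ldots,y_j$ and this minimum are positive. We claim that
\[
y_j\ge\big(1-(2j-1)q\big)y_{j-1}>0\qquad\text{for }1\le j\le\tfrac12q^{-1/2}.
\]
This holds for $j=1$. If it holds up to $j$, then $y_{j-1}\le(1+2jq)y_j$, because
\[
\big(1-(2j-1)q\big)(1+2jq)=1+q-2j(2j-1)q^2\ge1 .
\]
Thus $2y_j-y_{j-1}\ge(1-2jq)y_j>0$, and so $y_{j+1}\ge(1-(2j+1)q)y_j$. This proves the claim.

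Multiplying these bounds gives $y_j\ge(1-j^2q)y_0\ge\frac34y_0>\epsilon$ for all $j\le\frac12q^{-1/2}$. More than $\frac12q^{-1/2}=\Omega(\epsilon^{-1/(2\gamma)})$ steps are therefore needed.
\end{proof}

\begin{remark}
The error in \cite{LGA} occurs in the estimates following their equation (2.6), where a matrix under an inverse is replaced by one that is smaller in the semidefinite order. However, $0\prec P\preceq Q$ does not imply $\|Q^{-1}z\|\le\|P^{-1}z\|$. For
\[
P=\begin{pmatrix}9&0\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}18&3\\3&2\end{pmatrix},\qquad z=\begin{pmatrix}1\\0\end{pmatrix},
\]
we have $\|Q^{-1}z\|=\sqrt{13}/27>3/27=\|P^{-1}z\|$.
\end{remark}

\section{Conclusions}\label{sec:concl}
The $\tilde O(1/\sqrt\epsilon)$ duality gap guarantee for the nested softplus method follows from one observation: a small subgradient of the penalized objective is a small subgradient of the Lagrangian. The distance to the optimum behaves differently. Under the assumptions of \cite{LGA}, its worst-case complexity exponent for this method is $1$, while Assumption~\ref{as:struct} restores the exponent $1/2$ at the price of the constant $K$. Our lower bound concerns this method and is not an oracle lower bound. We have not treated the screening procedure of \cite{LGA}, whose analysis uses an estimate contradicted by Remark~\ref{rem:wedge}.

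\appendix
\section{Auxiliary Lemmas and Proofs}
\subsection{Proof of Lemma~\ref{lem:prox}}\label{app:prox}
The optimality condition for $x^+$ is $g-\nabla\phi(x)\in\partial\psi(x^+)$. With $\Delta=\nabla\phi(x)-\nabla\phi(x^+)$, the vector $v=g-\Delta$ thus lies in $\partial\Phi(x^+)$. Co-coercivity gives $\Delta^Tg\ge\|\Delta\|^2$, so $\|v\|^2\le\|g\|^2-\|\Delta\|^2$. The second assertion is the sum of the inequalities
\[
\psi(x)-\psi(x^+)\ge\alpha(g-\nabla\phi(x))^Tg,\qquad
\phi(x)-\phi(x^+)\ge\alpha\nabla\phi(x)^Tg-\frac\alpha2\|g\|^2,
\]
which follow from convexity of $\psi$ and smoothness of $\phi$. \qed

\subsection{The Subproblem Solver}\label{app:cat}
Let $\Phi=\frac1N\sum_{i=1}^N\phi_i+\psi$ be $\mu$-strongly convex, where the $\phi_i$ are convex and their smoothness constants have mean $\bar L$. Our upper bounds use only the following published result, which \cite{LGA} also takes as given.

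\begin{lemma}[{\cite[Section 4 and Appendix C]{LMH15}; see also \cite{LMH18}}]\label{lem:cat}
If $\Phi(x_0)-\min\Phi\le\Delta_0$, catalyst SVRG reaches an outer iterate $x_k$ with $\Phi(x_k)-\min\Phi\le\varepsilon$ after an expected number of incremental steps
\[
\tilde O\Big(\big(N+\sqrt{N\bar L/\mu}\,\big)\log(2+\Delta_0/\varepsilon)\Big),
\]
where the suppressed factors are logarithmic in $N$, $\bar L$ and $\mu$.
\end{lemma}

Theorem~\ref{thm:lower} uses the form of the iteration, which is as follows. Start from $z_{-1}=z_0=x_0$. Outer iteration $k\ge1$ obtains $x_k$ by running proximal SVRG on $\Phi+\frac\kappa2\|\cdot-z_{k-1}\|^2$, and then sets $z_k=x_k+\beta_k(x_k-x_{k-1})$ with $\beta_k\in[0,1]$. When $\bar L/(N\mu)$ is large, $\kappa+\mu$ is of order $\bar L/N$ \cite[Section 4.1]{LMH15}. The inner runs use one fixed choice among the warm starts
\begin{equation}\label{eq:warm}
x_{k-1},\qquad z_{k-1},\qquad x_{k-1}+\frac\kappa{\kappa+\mu}(z_{k-1}-z_{k-2})
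\end{equation}
of \cite{LMH15,LMH18}. Each later point of an inner run is an average of earlier ones, or is obtained from an earlier one by a step
\begin{equation}\label{eq:inner}
x^+=\prox_{s\psi}\big(x-s[\hat g+\kappa(x-z_{k-1})]\big),\qquad 0<s\le1/\kappa .
\end{equation}
Here $\hat g$, the full or variance-reduced gradient, is a linear combination of gradients of the $\phi_i$, and the known quadratic term is not sampled. Moving that term into the proximal operator gives a step of the same form, with $s/(1+s\kappa)$ in place of $s$. Theorem~\ref{thm:lower} holds for all sampling probabilities, epoch lengths and inner stopping rules.

\end{document}
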